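# Woven Cubes: The Exact Aliasing Exponent for Prediction from Data Aggregated over Cube Tilings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhowmik, Ghosh and Koyejo bound the error of a linear predictor learned from aggregated data by an expression containing an aliasing term $e^{-O((\omega_s-2\omega_0)^2)}$. We determine how far this term can be reduced on $\mathbb R^p$ by rearranging the cubic aggregation cells, keeping their sizes and leaving no gaps or overlaps. We consider the best linear predictor for stationary Gaussian fields with Gaussian spectral decay, when the cells are small and the target is no coarser than the coarsest feature. Up to polynomial factors, no lattice tiling improves on the ordinary grid, and for $p\le2$ no tiling does. For every $p\ge3$, an explicit non-lattice tiling replaces $\omega_s$ by $\sqrt p\,\omega_s$, and no tiling by translated cubes does better. For $p=3,4$ the required record size and the variance constant are polynomial in $\omega_s$. For $p\ge3$ we also find exactly which symmetric convex frequency bands a cube tiling can resolve.

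## I Frequency Domain Formulation

Let $x(t)\in\mathbb R^d$ and $y(t)\in\mathbb R$ be jointly stationary fields indexed by $t\in\mathbb R^p$. We want the minimiser $\beta^*$ of

$$L(\beta)=\mathbb E\,|x(t)^\top\beta-y(t)|^2,$$

but each variable is reported only through its averages over the cells of a partition.

Bhowmik, Ghosh and Koyejo [1] treat this problem in the frequency domain. Suppose the spectra decay at a Gaussian rate beyond $\omega_0$ and the coarsest cells have side $2\pi/\omega_s$. Their guarantee then contains a term $e^{-O((\omega_s-2\omega_0)^2)}$ that more data do not reduce. They carry the analysis over to $\mathbb R^p$, with spatio-temporal applications ($p\le4$) in mind.

Equal intervals tile a line in only one way, up to translation. Equal cubes tile space in many ways, because columns of cubes can slide. Sliding creates new lags between cells and so reveals more of the covariance function. We find the exact limit of this effect.

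### Ia Setup and Main Results

(i). The field $z=(z_1,\dots,z_{d+1})=(x,y)$ is centred, stationary and Gaussian. It has a Schwartz spectral density matrix $P$:

$$\mathbb E[z(t+\tau)z(t)^\top]=\int e^{\iota\omega\cdot\tau}P(\omega)\,d\omega,\qquad \Sigma=\int P(\omega)\,d\omega .$$

Thus $\beta^*=\Sigma_{xx}^{-1}\Sigma_{xy}$. The residual is not assumed independent of $x$.

(ii). Fix $\alpha>0$ and $\omega_0\ge0$, and put

$$\Phi(r)=e^{-\alpha(r-\omega_0)_+^2},\qquad A_0=\int_{\mathbb R^p}\Phi(|\omega|)\,d\omega .$$

Fix $0<\lambda\le A_0/16$. The class $\mathcal P$ consists of the fields with $P(\omega)\preceq\Phi(|\omega|)I$ and $\Sigma_{xx}\succeq\lambda I$.

(iii). Variable $z_a$ is aggregated over cubes of a prescribed side $T_a$. We assume that the largest side belongs to a feature, say $T=T_1=\max_aT_a$. The Nyquist frequency is $\nu=\pi/T=\omega_s/2$.

A *design* chooses sets $\mathcal T_a\subset\mathbb R^p$ such that, for each $a$, the cells $c+T_a[-\frac12,\frac12)^p$, $c\in\mathcal T_a$, partition $\mathbb R^p$. The average of $z_a$ over such a cell is $\bar z_a(c)$. In a *grid design*, each $\mathcal T_a$ is a translate of $T_a\mathbb Z^p$.

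(iv). For each of $N$ independent copies of $z$, we observe the averages over all cells inside $[0,T_0]^p$. The minimax excess risk of the design is

$$\mathcal R=\inf_{\hat\beta}\ \sup_{\mathcal P}\ \mathbb E\,[L(\hat\beta)-L(\beta^*)].$$

The constants $C$ and $\nu_0$ depend only on $p,d,\alpha,\omega_0,\lambda$, and $C$ may change from line to line. We write $\gamma_p$ for Hermite's constant: the largest squared length of a shortest nonzero vector, over lattices of covolume one in $\mathbb R^p$.

**Theorem 1 (lower bounds).** *Let $\nu\ge\nu_0$. The following hold for all $N$ and $T_0$, even if every variable except $x_1$ is observed without aggregation.*

*(a) Every design has $\mathcal R\ge\nu^{-C}\Phi(\sqrt p\,\nu)^2$.*

*(b) If $p\le2$, or if $\mathcal T_1$ is a translate of a lattice, then $\mathcal R\ge\nu^{-C}\Phi(\nu)^2$.*

*(c) Let $D$ be a bounded measurable set of unit volume that tiles $\mathbb R^p$ along a lattice $\Lambda$. If $x_1$ is instead averaged over the cells $T(D+c)$, $c\in\Lambda$, then $\mathcal R\ge\nu^{-C}\Phi(\sqrt{\gamma_p}\,\nu)^2$. Here $C$ and $\nu_0$ may also depend on $D$ and $\Lambda$.*

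**Theorem 2 (matching upper bounds).** *Let $\nu\ge\nu_0$.*

*(a) For $p\ge3$ there are a design and a finite $K$ such that, for all $N\ge1$ and $T_0\ge K$,*

$$\mathcal R\le\nu^C\,\Phi(\sqrt p\,\nu)^2+\frac{K}{NT_0^{\,p}} .$$

*For $p=3,4$ one can take $K\le\nu^C$.*

*(b) For every $p$, grid designs satisfy the same bound with $\Phi(\nu)$ in place of $\Phi(\sqrt p\,\nu)$ and with $K\le\nu^C$.*

With unlimited data, the best achievable excess risk is therefore

$$\exp\Big(-\frac\alpha2(\kappa_p\,\omega_s-2\omega_0)^2+O(\log\omega_s)\Big),\qquad \kappa_p=\begin{cases}1,&p\le2,\\ \sqrt p,&p\ge3.\end{cases}$$

For $p\ge3$, moving the cubes raises the grid's error to the power $p+o(1)$ as $\omega_s\to\infty$. A single record, $N=1$, is enough.

For band-limited fields the threshold is exact and holds at every cell size.

**Theorem 3 (resolvable bands).** *Let all sides equal $T>0$. Let $\Omega=-\Omega$ be a compact convex set with nonempty interior. Consider the fields in (i) with $P$ supported in $\Omega$ and $\Sigma_{xx}$ invertible.*

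*(a) If $[-\nu,\nu]^p\subset\operatorname{int}\Omega$, there are two such fields with different $\beta^*$ whose cell averages have the same law under every design.*

*(b) For $p\ge3$ there is one tiling, used for all variables and independent of $\Omega$, with the following property. Whenever $[-\nu,\nu]^p\not\subset\operatorname{int}\Omega$, the joint law of all cell averages determines $P$.*

### Ib Related Work

Aliasing in regression from discrete or aggregated records is a classical subject [2, 3]. Recently, Huang [4] showed that orthogonality of feature and error at the same location does not prevent aggregation bias, and gave an identification limit on regular grids [5].

The usual way to reduce aliasing in several dimensions is to choose a better lattice, following Petersen and Middleton [6]. This multiplies the Nyquist radius by at most $\sqrt{\gamma_p}$. Theorem 1(c) is the version of that limit for our problem.

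The idea that spectral estimation depends on the differences between sampling points underlies alias-free sampling [7], coprime sensing [8] and the density bounds of [9]. Those designs place point samples, which need not be the centres of a partition into equal cells.

Our lower bounds use the theorems of Keller [10] and Hajós [11] on cube tilings. The Fourier reading of Keller's theorem comes from [12, 13], and sliding columns is a standard way to build non-lattice tilings. What we add is a converse to Keller's theorem for $p\ge3$, an estimator that exploits it, and the matching risk bounds.

## II Proofs of Main Results

Define

$$\mathcal K=\{\tau\in\mathbb R^p:\ \tau_i\in\mathbb Z\setminus\{0\}\text{ for some }i\}.$$

We use two published facts about tilings of $\mathbb R^p$ by translates of the unit cube.

* **Keller** ([10]; see [12, Theorem 5.1]). The difference of any two distinct centres lies in $\mathcal K$.
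* **Hajós** [11]. If the centres form a lattice, that lattice contains a standard basis vector $e_j$.

We also use two elementary estimates. For fixed $\kappa,c>0$ and large $\nu$,

$$\Phi(\kappa\nu+c/\nu)\ge\frac{\Phi(\kappa\nu)}{C},\qquad \int_{|\omega|\ge\kappa\nu-c/\nu}\Phi(|\omega|)\,d\omega\le\nu^C\Phi(\kappa\nu),\tag{1}$$

where $C$ may depend on $\kappa$ and $c$.

### IIa Proof of Theorem 1

Let $D$ be bounded and measurable with unit volume, and put $W(\omega)=|\int_De^{\iota\omega\cdot t}dt|^2$. We first construct a spectral perturbation that changes the variance but is invisible on a family of hyperplanes.

**Lemma 1.** *Let $\xi\neq0$. There are $c,k>0$ with the following property. For each $0<h\le1$ there is a smooth even real function $q$, supported within distance $h$ of $\pm\xi/2$, such that $|q|\le1$, $\int q\ge ch^k$, and*

$$\int W(\omega)q(\omega)e^{\iota\omega\cdot\tau}d\omega=0\tag{2}$$

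*whenever $\xi\cdot\tau\in2\pi\mathbb Z$.*

*Proof.* The function $W$ is even and real analytic, with values in $[0,1]$. Hence

$$V(\eta)=W(\eta-\xi/2)-W(\eta+\xi/2)$$

is odd and real analytic. It is not identically zero, because $V(\xi/2)=1-W(\xi)>0$.

Take a smooth even cutoff $0\le\chi\le1$, supported in the unit ball and equal to one near the origin. Put $\psi(\eta)=\frac12V(\eta)\chi(\eta/h)$ and

$$q(\omega)=\psi(\omega-\xi/2)\,W(\omega-\xi)-\psi(\omega+\xi/2)\,W(\omega+\xi).$$

Then $q$ is even, has the required support, and satisfies $|q|\le1$. The integral in (2) equals

$$2\iota\sin(\xi\cdot\tau/2)\int\psi(\eta)\,W(\eta-\xi/2)\,W(\eta+\xi/2)\,e^{\iota\eta\cdot\tau}d\eta ,$$

which vanishes when $\xi\cdot\tau\in2\pi\mathbb Z$. Finally,

$$\int q=\frac12\int V(\eta)^2\chi(\eta/h)\,d\eta\ge ch^k,$$

since $V$ vanishes to finite order at the origin. ∎

**Lemma 2.** *Suppose $x_1$ is averaged over the cells $T(D+c)$, $c\in\mathcal T$. Fix $\kappa>0$. Let $q$ be smooth, even and real, supported in $|\omega|\le\kappa\pi+C\nu^{-2}$, with $|q|\le1$ and $\int q\ge\nu^{-C}$. If (2) holds on $\mathcal T-\mathcal T$, then $\mathcal R\ge\nu^{-C}\Phi(\kappa\nu)^2$, however the other variables are observed.*

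*Proof.* Choose an even Schwartz function $\varphi$ with $\frac12\Phi(|\omega|)\le\varphi(\omega)\le\Phi(|\omega|)$, for instance by smoothing $\frac34\Phi(|\omega|)$ near $|\omega|=\omega_0$. Let $A_1=\int\varphi$ and

$$Q(\omega)=\tfrac1{16}\,\Phi(\kappa\nu+C/\nu)\,q(T\omega).$$

Then $|Q|\le\varphi/8$. By (1), $\Delta=\int Q\ge\nu^{-C}\Phi(\kappa\nu)$. Define

$$P^\pm=\varphi\cdot\Big(\tfrac12I+\tfrac14(e_1e_{d+1}^\top+e_{d+1}e_1^\top)\Big)\pm Q\,e_1e_1^\top .\tag{3}$$

We have $\frac18\varphi I\preceq P^\pm\preceq\varphi I$, so both fields belong to $\mathcal P$.

The two covariance functions differ only in the autocovariance of $x_1$. By (2), this difference does not affect any covariance between cell averages of $x_1$. The observations are centred Gaussian, so they have the same law under both fields.

The first regression coefficients are $\beta_1^\pm=(A_1/4)/(A_1/2\pm\Delta)$, which differ by at least $2\Delta/A_0$. Also $L(\beta)-L(\beta^*)\ge\lambda|\beta-\beta^*|^2$. The average of any estimator's two risks is therefore at least $\lambda\Delta^2/A_0^2$. ∎

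*Proof of Theorem 1.* Take $h=\nu^{-2}$. In (a) and (b), let $D$ be the unit cube and $\mathcal T=\mathcal T_1/T$.

(a) Apply Lemma 1 in dimension one, with the unit interval and $\xi=2\pi$, to obtain $q_1$. Put $q(\omega)=\prod_jq_1(\omega_j)$. Its support lies in $|\omega|\le\sqrt p(\pi+h)$. The integral in (2) factors over coordinates, so it vanishes as soon as one $\tau_j$ is an integer. By Keller's theorem this covers $\mathcal T-\mathcal T$. Lemma 2 applies with $\kappa=\sqrt p$.

(b) We claim that a single coordinate $j$ is integral on all of $\mathcal T-\mathcal T$. This is clear for $p=1$.

For $p=2$, suppose two centres differ modulo one in the first coordinate. By Keller's theorem they agree modulo one in the second. Any other centre differs modulo one from at least one of them in the first coordinate, so it agrees with both in the second.

For a lattice, Hajós' theorem shows that the cubes stack in columns along some axis. Deleting that coordinate gives a lattice cube tiling of $\mathbb R^{p-1}$, and the claim follows by induction.

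Now use Lemma 1 with $\xi=2\pi e_j$ and Lemma 2 with $\kappa=1$.

(c) The dual lattice of $\Lambda$ has covolume one. Let $\xi$ be $2\pi$ times its shortest nonzero vector. Then $|\xi|/2\le\sqrt{\gamma_p}\,\pi$, and $\xi\cdot\tau\in2\pi\mathbb Z$ on $\Lambda$. Apply both lemmas. ∎

### IIb Proof of Theorem 2

We may assume $T/2<T_a\le T$ for every $a$. Otherwise, construct the design with sides $T_a\lfloor T/T_a\rfloor$ and subdivide its cells. The large averages can be computed from the small ones. A grid design can likewise be merged into a coarser grid design.

The first lemma shows that Keller's condition is the only restriction on the lags of a tiling when $p\ge3$. Its proof builds the woven design.

**Lemma 3.** *Let $p\ge3$ and let $J\ge1$ be an integer. For each $a\le b$, let $\Gamma_{ab}\subset T_b\mathcal K\cap[-JT,JT]^p$ have at most $J$ elements. There are a design and a length $M\le CJT$ with the following property.*

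*For every $n\in\mathbb Z^p$ and $a\le b$, there is an offset $s\in[-2T,2T]^p$ such that each point of $s+\Gamma_{ab}$ equals $c-c'$, where $c\in\mathcal T_a$, $c'\in\mathcal T_b$, and both cells lie in the block $Mn+[0,M)^p$.*

*Proof.* Start from the grids $T_a\mathbb Z^p$. For $F\subset\{1,\dots,p\}$ and $k\in\mathbb Z^p$, the *slab* $(F,k)$ consists of the cells whose indices agree with $k$ on $F$. Translating these cells by a vector that vanishes on $F$ preserves their union. Disjoint slabs can therefore slide independently, and the result is again a tiling.

We use the index sets

$$\{1,2\},\ \{1,3\},\ \dots,\ \{1,p\},\ \{2,\dots,p\},$$

known in finite geometry as a near-pencil. Because $p\ge3$, each has at least two elements, any two intersect, and for every $i$ there are two of them, $F_i$ and $F_i'$, with $F_i\cap F_i'=\{i\}$. For $p=3$ the slabs are rods running in the three axis directions.

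Any vector $\delta$ with $\delta_i=0$ splits as

$$\delta=\delta'-\delta'',\qquad \delta'=0\text{ on }F_i,\qquad\delta''=0\text{ on }F_i'.\tag{4}$$

To obtain $\delta'$, set the coordinates of $\delta$ in $F_i$ to zero.

*Construction.* Number the triples $(a,b,i)$, $a\le b$, by $g=1,\dots,g_0$. Put $H=10JT$, $M=(g_0+1)H$, $\mathbf 1=(1,\dots,1)$ and

$$o_a(n,g)=\lfloor Mn/T_a\rfloor+\lfloor gH/T_a\rfloor\mathbf 1,$$

with floors taken coordinatewise. Given $a,b,n$, let $s_j$ be the $j$th coordinate of $T_ao_a(n,g)-T_bo_b(n,g)$, where $g$ is the number of $(a,b,j)$. Then $|s_j|\le2T$.

Let $\tau$ be the $m$th element of $\Gamma_{ab}$. Fix $i$ with $\tau_i=T_br$ and $r\in\mathbb Z\setminus\{0\}$, and let $g$ be the number of $(a,b,i)$. For every $n$, set

$$k=o_a(n,g)+m(\mathbf 1-e_i),\qquad \ell=o_b(n,g)+m(\mathbf 1-e_i)-re_i .$$

In the maximum norm, $T_ak$ and $T_b\ell$ are within $3JT$ of $Mn+gH\mathbf 1$. The defect

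$$\delta=s+\tau-(T_ak-T_b\ell)$$

satisfies $\delta_i=0$ and $\|\delta\|_\infty\le4JT$. It does not depend on $n$, because the terms containing $n$ cancel.

Using (4), slide the slab $(F_i,k)$ of grid $a$ by $\delta'$, and the slab $(F_i',\ell)$ of grid $b$ by $\delta''$. The centres of the cells indexed by $k$ and $\ell$ now differ by $s+\tau$. Both cells lie within $8JT<H$ of $Mn+gH\mathbf 1$, so they are inside the block.

*Consistency.* Consider two slabs that were moved in the same grid, arising from blocks $n$ and $n'$. They are disjoint if their indices differ in a coordinate that both slabs fix.

* Suppose their numbers $g$ differ. They have a common fixed coordinate. In it, their positions are within $3JT$ of different multiples of $H$, so the slabs are disjoint.
* Suppose they have the same $g$ and use $F_i$ and $F_i'$ respectively. Then $a=b$. Their $i$th indices differ by $r\ne0$ if $n_i=n_i'$. Otherwise their positions are near different multiples of $H$.
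* Suppose they have the same $g$ and the same index set, but $m\ne m'$. Choose $j\ne i$ in that set. Their $j$th indices differ by $m-m'$ if $n_j=n_j'$. Otherwise their positions are near different multiples of $H$.
* In the remaining case the slabs are equal or disjoint, and they are assigned the same translation. We apply it once to each distinct slab.

All the slides can thus be made simultaneously. ∎

Next we construct weights that undo the averaging. We use a standard approximation argument, with cutoffs as in [14, §1.3].

**Lemma 4.** *Let $I=[-\vartheta_0,\vartheta_0]$, where $\vartheta_0+h\le\pi$ and $0<h\le1$. Let $G$ be holomorphic and bounded by $B$ on the complex $2h$-neighbourhood of $I$. For every integer $n\ge2$, some trigonometric polynomial of degree at most $Cn/h$, with coefficients bounded by $B$, is within $CBe^{-n}/h$ of $G$ on $I$.*

*Proof.* Rescale a fixed smooth probability density to have support in $(-h/2n,h/2n)$. Convolve $n$ copies of it with the indicator of $[-\vartheta_0-h/2,\vartheta_0+h/2]$. The result $\chi$ equals one on $I$ and is supported in $(-\vartheta_0-h,\vartheta_0+h)$. It satisfies $|\chi^{(j)}|\le(Cn/h)^j$ for $j\le n$.

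Cauchy's estimates and Leibniz' rule give $|(\chi G)^{(n)}|\le B(C_1n/h)^n$ for an absolute constant $C_1$. The $k$th Fourier coefficient of $\chi G$ is therefore at most $B\min\{1,(C_1n/(h|k|))^n\}$ in modulus. Truncating at $R=\lceil eC_1n/h\rceil$ leaves an error of at most $2Be^{-n}R/(n-1)$. ∎

Fix $a\le b$, and put $u(\theta)=\operatorname{sinc}(T_a\theta/2)\operatorname{sinc}(T_b\theta/2)$, where $\operatorname{sinc}\theta=\sin\theta/\theta$. Then

$$\mathbb E[\bar z_a(c)\bar z_b(c')]=\int e^{\iota\omega\cdot(c-c')}\prod_ju(\omega_j)\;P_{ab}(\omega)\,d\omega .\tag{5}$$

For complex weights $\mu_s$ on a finite subset of $\mathbb R$, used at offset $s\in\mathbb R$, define the *response*

$$\hat\mu_s(\theta)=u(\theta)\sum_\tau\mu_s(\tau)e^{\iota\theta(s+\tau)}.$$

The *size* of the weights is the largest of three numbers: the cardinality of the set, its largest absolute value, and $\sum_\tau|\mu_s(\tau)|$. Let $\varepsilon=\Phi(\sqrt p\,\nu)$, so that $\log(1/\varepsilon)\le C\nu^2$.

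**Lemma 5.** *There are finite sets $\mathcal A\subset T_b(\mathbb Z\setminus\{0\})$ and $\mathcal B\subset\mathbb R$, and a set $\mathcal E\subset\mathbb R$ with*

$$\int_{\omega_1\in\mathcal E}\Phi(|\omega|)\,d\omega\le\nu^C\varepsilon ,\tag{6}$$

*such that for every $|s|\le2T$ there are weights $\mu_s$ on $\mathcal A$ and $\phi_s$ on $\mathcal B$ satisfying*

$$|\hat\mu_s-1|\le\varepsilon\ \text{ on }|\theta|\le\nu-1/\nu,\qquad |\hat\phi_s-1|\le\varepsilon\ \text{ off }\mathcal E,\qquad |\hat\mu_s|,|\hat\phi_s|\le\nu^C\ \text{ on }\mathbb R .$$

*The size of $\mu_s$ is at most $\nu^C$. The size of $\phi_s$ is bounded uniformly in $s$, and is at most $\nu^C$ if $p\le4$.*

*Proof.* For complex $|\zeta|<2\nu$, Euler's product and $\prod_{k\ge2}(1-k^{-2})=\frac12$ give

$$|\operatorname{sinc}(T_a\zeta/2)|\ge\tfrac12\big(1-|\zeta|^2/4\nu^2\big),$$

and likewise for $T_b$. Hence $G_s(\zeta)=e^{-\iota s\zeta}/u(\zeta)$ is holomorphic and bounded by $C\nu^4$ on $|\zeta|\le2\nu-1/(2\nu)$. On the real line $|u|\le1$. So wherever an exponential sum is within $\varepsilon$ of $G_s$, the response of its coefficients is within $\varepsilon$ of one.

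*The weights $\mu_s$.* Apply Lemma 4 to $G_s$ in the variable $\vartheta=T_b\theta$, with

$$\vartheta_0=T_b(\nu-1/\nu),\qquad h=\frac{T_b}{4\nu}\ge\frac{\pi}{8\nu^2},\qquad n=\lceil C\nu^2\rceil .$$

For large enough $C$ the error is at most $\varepsilon/2$.

Lag zero is not allowed in $\mathcal A$, so we must remove the constant coefficient. Subtract the appropriate multiple of $\sin^{2m}(\vartheta/2)$. This polynomial has constant coefficient $4^{-m}\binom{2m}{m}\ge1/(2m+1)$, and it is at most $e^{-mh^2/4}$ on $|\vartheta|\le\pi-h$. With $m=\lceil C\nu^6\rceil$, the extra error is at most $\varepsilon/2$. The degree and coefficients remain bounded by $\nu^C$.

*The weights $\phi_s$ for $p\le4$.* Take $\mathcal E=\{|\theta|>2\nu-1/\nu\}$. Since $\sqrt p\le2$, (6) follows from (1). Apply Lemma 4 to $G_s$ in the variable $\vartheta=T\theta/2$, with $\vartheta_0=\pi-T/(2\nu)$, $h=T/(8\nu)$ and $n=\lceil C\nu^2\rceil$.

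*The weights $\phi_s$ for $p\ge5$.* The zeros of $u$ form a null set. We can therefore choose $\eta\in(0,1)$ so that $\mathcal E=\{|u|<\eta\}$ satisfies (6). Choose $\Theta>1$ such that $|u(\theta)|<\eta$ for $|\theta|\ge\Theta-1$.

Let $f=\chi u/\max(u^2,\eta^2)$, where $0\le\chi\le1$ is continuous, equals one on $|\theta|\le\Theta-1$, and vanishes for $|\theta|\ge\Theta$. Then $|f|\le1/\eta$, $0\le uf\le1$, and $uf=1$ off $\mathcal E$.

The $2\Theta$-periodic extensions of $e^{-\iota s\theta}f(\theta)$, $|s|\le2T$, are bounded and equicontinuous. Their Fejér means of one common degree approximate them within $\varepsilon$. Let $\phi_s$ be the coefficients of these means. The response is within $\varepsilon$ of $uf$ on $[-\Theta,\Theta]$. Outside that interval its modulus is at most $\eta(1/\eta+\varepsilon)\le2$. ∎

*Proof of Theorem 2.* (a) For each $a\le b$, take the sets of Lemma 5 and put

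$$\Gamma_{ab}=\{\tau\in(\mathcal A\cup\mathcal B)^p:\ \tau_j\in\mathcal A\text{ for some }j\}\subset T_b\mathcal K .$$

Use the design of Lemma 3. In a block with offset $s$, define

$$w=\bigotimes_{j=1}^p\phi_{s_j}-\bigotimes_{j=1}^p(\phi_{s_j}-\mu_{s_j}).$$

When the second product is expanded, the term with no factor $\mu$ cancels. Thus $w$ is supported on $\Gamma_{ab}$. For each $\tau\in\Gamma_{ab}$, choose cells $c_\tau,c'_\tau$ in the block with difference $s+\tau$, and form

$$Z=\operatorname{Re}\sum_\tau w(\tau)\,\bar z_a(c_\tau)\,\bar z_b(c'_\tau).$$

For $T_0\ge M$, let $\hat\Sigma_{ab}=\hat\Sigma_{ba}$ be the average of $Z$ over all $n_0=N\lfloor T_0/M\rfloor^p$ observed blocks.

*Bias.* By (5), $\mathbb EZ=\operatorname{Re}\int\mathcal M\,P_{ab}$, where

$$\mathcal M(\omega)=\prod_j\hat\phi_{s_j}(\omega_j)-\prod_j\big(\hat\phi_{s_j}(\omega_j)-\hat\mu_{s_j}(\omega_j)\big).$$

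We have $|\mathcal M|\le\nu^C$ everywhere. Suppose no coordinate of $\omega$ lies in $\mathcal E$, and at least one satisfies $|\omega_j|\le\nu-1/\nu$. Then the first product is within $C\varepsilon$ of one, and the second has a factor of modulus at most $2\varepsilon$. Hence $|\mathcal M(\omega)-1|\le\nu^C\varepsilon$.

Every other frequency has a coordinate in $\mathcal E$ or satisfies $|\omega|\ge\sqrt p(\nu-1/\nu)$. Since $|P_{ab}(\omega)|\le\Phi(|\omega|)$, (1) and (6) give

$$|\mathbb E\hat\Sigma_{ab}-\Sigma_{ab}|\le\nu^C\varepsilon .\tag{7}$$

*Variance.* The cells of each variable are disjoint, and $P\preceq I$. By Plancherel's identity, the covariance matrix $S$ of all observed averages satisfies

$$\|S\|\le(2\pi)^p\max_aT_a^{-p}\le(4\nu)^p .$$

Let $w_0$ be a bound on $\sum_\tau|w(\tau)|$ over all pairs and offsets. The estimate $\hat\Sigma_{ab}$ is a quadratic form in the observations. Different blocks use different cells, so its symmetric matrix $B$ has $\|B\|_F^2\le w_0^2/n_0$. Gaussianity gives

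$$\operatorname{Var}\hat\Sigma_{ab}=2\operatorname{tr}(BSBS)\le2(4\nu)^{2p}\,w_0^2/n_0 .\tag{8}$$

*Regression.* Let $\tilde\Sigma$ be the Frobenius projection of $\hat\Sigma_{xx}$ onto the symmetric matrices $\succeq\lambda I$. Put $\hat\beta=\tilde\Sigma^{-1}\hat\Sigma_{xy}$. Then

$$\hat\beta-\beta^*=\tilde\Sigma^{-1}\big[(\hat\Sigma_{xy}-\Sigma_{xy})-(\tilde\Sigma-\Sigma_{xx})\beta^*\big].$$

The projection does not increase the distance to $\Sigma_{xx}$. Also $\|\Sigma\|\le A_0$ and $|\beta^*|\le A_0/\lambda$. It follows that

$$L(\hat\beta)-L(\beta^*)\le C\|\hat\Sigma-\Sigma\|_F^2 .$$

Now (7) and (8) prove the bound, with $K=\max\{M,\ C\nu^{2p}w_0^2M^p\}$. For $p\le4$, Lemma 5 makes $J$, $M$ and $w_0$ at most $\nu^C$.

(b) Use blocks of side $\nu^C$. In each block, take the centres of grids $a$ and $b$ nearest the middle, and let $s$ be their difference. All lags in $s+\mathcal A^p$ then occur inside the block.

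Use $w=\bigotimes_j\mu_{s_j}$. Its multiplier is bounded by $\nu^C$, and is within $C\varepsilon$ of one on $|\omega|\le\nu-1/\nu$. By (1), the bias is at most $\nu^C\Phi(\nu)$. The variance and regression steps are unchanged. ∎

### IIc Proof of Theorem 3

Rescale so that $T=1$ and $\nu=\pi$.

(a) Take the product perturbation $q$ from the proof of Theorem 1(a). It is supported near the corners of $[-\pi,\pi]^p$, so its support lies in $\operatorname{int}\Omega$ for small $h$. Let $\varphi\ge0$ be smooth, even, supported in $\Omega$, and equal to one on the support of $q$. The fields (3) with $Q=q/8$ have different $\beta^*$. By Keller's theorem, their cell averages have the same law under every design.

(b) Choose a sequence $\tau^1,\tau^2,\dots$ in $\mathcal K$ that is dense in $\mathcal K$. For each $n$, choose $i$ with $r_n=\tau^n_i\in\mathbb Z\setminus\{0\}$. Choose integers $b_n$ so that the sets $\{b_n,b_n-r_n\}$ are pairwise disjoint.

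Split $\delta=\tau^n-r_ne_i$ as in (4). In the unit grid, slide the slab $(F_i,b_n\mathbf 1)$ by $\delta'$ and the slab $(F_i',b_n\mathbf 1-r_ne_i)$ by $\delta''$. Do this for every $n$. Any two of these slabs differ in a common fixed coordinate, so the result is a tiling. Its difference set contains every $\tau^n$.

Suppose $P$ and $P'$ give the same law of cell averages. Fix $a,b$ and put $f=W\cdot(P_{ab}-P'_{ab})$, where $W$ corresponds to the unit cube. The Fourier transform of $f$ vanishes at every $\tau^n$, and hence on $\mathcal K$ by continuity.

Let $g=\partial_1\cdots\partial_pf$. Its transform vanishes whenever some coordinate is an integer, including zero. Uniqueness of Fourier expansions gives

$$\sum_{k\in\mathbb Z}g(\omega+2\pi ke_j)=0\qquad\text{for all }\omega\text{ and }j.\tag{9}$$

Some point of $[-\pi,\pi]^p$ lies outside $\operatorname{int}\Omega$. By separation and symmetry, there is $\ell\ne0$ with $|\ell\cdot\omega|\le\pi\|\ell\|_1$ on $\Omega$. Reflecting coordinates preserves (9), so we may assume that every $\ell_j\ge0$. By continuity, $g$ vanishes wherever $|\ell\cdot\omega|\ge\pi\,\ell\cdot\mathbf 1$.

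Applying (9) once in each coordinate yields

$$G(\xi):=\sum_{k\in\mathbb Z_{\ge0}^p}g(\xi+\pi\mathbf 1+2\pi k)=(-1)^p\sum_{k\in\mathbb Z_{\ge0}^p}g(\xi-\pi\mathbf 1-2\pi k).$$

If $\ell\cdot\xi\ge0$, every term of the first sum is zero. If $\ell\cdot\xi\le0$, every term of the second is zero. Thus $G\equiv0$.

Differencing $G$ with step $2\pi$ in each coordinate gives $g\equiv0$. Since $f$ has compact support, $f\equiv0$. Finally $W>0$ almost everywhere, so $P=P'$. ∎

## III Discussion: Cell Shapes and Assumptions

For $p\ge3$, rearranging cubes achieves more than choosing any fixed lattice cell of the same volume. The table gives the factors by which the Nyquist radius is multiplied. The last column uses $\gamma_3=2^{1/3}$ and $\gamma_4=2^{1/2}$. Minkowski's bound gives $\gamma_p<p$ in all higher dimensions as well [15].

| $p$ | Lattice cube tilings | Best cube tiling | Lattice tilings, any cell |
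|---|---|---|---|
| 3 | $1$ | $\sqrt3\approx1.73$ | at most $2^{1/6}\approx1.12$ |
| 4 | $1$ | $2$ | at most $2^{1/4}\approx1.19$ |

Rescaling the axes in Theorem 3 covers boxes with sides $L_1,\dots,L_p$. For $p\ge3$, a woven tiling resolves every spectrum in the ball of radius $\pi(\sum_jL_j^{-2})^{1/2}$, and no tiling by translates of the box resolves a larger ball. By Lemma 1, the ordinary grid already fails beyond $\pi/\max_jL_j$. The grid is thus limited by the longest side of the cell, while the woven tiling benefits from the shortest.

The lower bounds have a specific scope. They use residuals that are correlated with the features at nonzero lags, so they do not cover the smaller model with independent noise. Theorem 1(a) also relies on an exact tiling by parallel equal cubes, and does not cover gaps, rotations or varying sizes within one variable.

For $p\ge5$, the first zeros of the cell's transfer function, at $2\nu$, lie inside the radius $\sqrt p\,\nu$. This does not change the aliasing exponent, but our proof then gives no polynomial bound on $K$. We leave the best $K$ in those dimensions open.

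## References

[1] A. Bhowmik, J. Ghosh, O. Koyejo. Frequency domain predictive modelling with aggregated data. *AISTATS*, PMLR 54:971–980, 2017, and its supplement.

[2] P. M. Robinson. Continuous time regressions with discrete data. *Ann. Statist.* 3:688–697, 1975.

[3] J. Geweke. Temporal aggregation in the multiple regression model. *Econometrica* 46, 1978.

[4] X. Huang. A unified theory of scale. arXiv:2611.38433, 2026.

[5] X. Huang. The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577, 2026.

[6] D. P. Petersen, D. Middleton. Sampling and reconstruction of wave-number-limited functions in N-dimensional Euclidean spaces. *Information and Control* 5, 1962.

[7] H. S. Shapiro, R. A. Silverman. Alias-free sampling of random noise. *J. SIAM* 8, 1960.

[8] P. P. Vaidyanathan, P. Pal. Theory of sparse coprime sensing in multiple dimensions. *IEEE Trans. Signal Process.* 59, 2011.

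[9] D. Cohen, Y. C. Eldar, G. Leus. Universal lower bounds on sampling rates for covariance estimation. *ICASSP*, 2015.

[10] O.-H. Keller. Über die lückenlose Erfüllung des Raumes mit Würfeln. *J. Reine Angew. Math.* 163:231–248, 1930.

[11] G. Hajós. Über einfache und mehrfache Bedeckung des n-dimensionalen Raumes mit einem Würfelgitter. *Math. Z.* 47:427–467, 1942.

[12] A. Iosevich, S. Pedersen. Spectral and tiling properties of the unit cube. *Int. Math. Res. Not.*, 1998. arXiv:math/0104093.

[13] J. C. Lagarias, J. A. Reeds, Y. Wang. Orthonormal bases of exponentials for the n-cube. *Duke Math. J.* 103, 2000.

[14] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[15] J. H. Conway, N. J. A. Sloane. *Sphere Packings, Lattices and Groups*. Springer, 3rd edition, 1999.
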